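\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\risk}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{massump}{Assumption}
\renewcommand{\themassump}{M.\arabic{massump}}
\newtheorem{fassump}{Assumption}
\renewcommand{\thefassump}{F.\arabic{fassump}}
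\allowdisplaybreaks

\title{Reconstructing latent Gaussian time series from counts:\\
Dimension-free error bounds and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This work determines which parts of a latent Gaussian series can be reconstructed from the counts obtained by discretizing it. Suppose only that the pairwise latent correlations stay away from $\pm1$ and that the count marginals stay away from point masses. We show that the principal components with eigenvalues above $K$ are then recovered with mean squared error at most $C(\log K)^{-1/5}$ per observation. The bound is free of the dimension and the sample size, and holds for every such correlation matrix, including singular ones. It cannot be improved beyond $1/\log K$. Together with a converse, it shows that a bounded linear transformation of the latent series is recoverable from the counts exactly when it is recoverable from the latent series observed in white noise. The results are applied to generalized dynamic factor models, where the common component is estimated with unknown marginals, unknown dynamics and a growing number of factors. They are also applied to stationary series of fixed dimension, where the remote past of the counts is identified with the singular spectral component of the latent series.
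\end{abstract}

\section{Introduction}

\textit{The model:} Let $\{Z_t\}_{t\in\ZZ}$ be a $d$-dimensional Gaussian series whose components have mean zero and variance one. Given distribution functions $F_1,\dots,F_d$ on $\{0,1,2,\dots\}$, the latent Gaussian count model is
\begin{equation}\label{eq:model}
X_{i,t}=G_i(Z_{i,t}),\qquad G_i=F_i^{-1}\circ\Phi,
\end{equation}
where $\Phi$ is the standard normal distribution function and $F_i^{-1}$ is the quantile function. The functions $G_i$ are nondecreasing step functions, and only the counts are observed.

Inference about $\{Z_t\}$ can aim at its law or at its realization. The second aim is the relevant one when the model is fitted to obtain factor scores, a common trend or a hidden cycle. A single count only places $Z_{i,t}$ in an interval, which for Bernoulli marginals is a half-line. Any further precision has to come from temporal and cross-sectional dependence. We ask what this dependence makes recoverable.

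\textit{Literature review:} The model \eqref{eq:model} was developed for $d=1$ by \citet{jia2023}. Our starting point is \citet{duker2023}, who estimate the latent autocovariances in high dimensions by inverting a link function, assuming that the latent correlations are bounded away from $\pm1$. They name latent dynamic factor models and nonstationary and spatial models as directions for further work. \citet{kim2023} estimate the loadings and dynamics of a latent factor model and forecast with particle filters. \citet{crawford2026} derive standard errors for latent autoregressions, and \citet{mathur2026} recover sparse latent networks. The guarantees in these works concern parameters.

Recovery of the latent variables themselves is well understood in generalized factor models; see \citet{chen2020}, \citet{wang2022} and \citet{cui2026}. This theory works with a smooth response model, which in \eqref{eq:model} amounts to noise of nonvanishing variance added to every observation before discretization. Noise plays the same role in one-bit matrix completion \citep{davenport2014} and in reconstruction from dithered samples \citep{masry1981,dirksen2021}. Without noise, signals can be recovered from signs when the measurement vectors are drawn at random \citep{jacques2013,plan2013}. In \eqref{eq:model}, the measurement vectors are dictated by the latent correlations, and there may be no noise at all.

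For stationary series, \citet{demare1977} studied the best linear reconstruction of a Gaussian process from its signs. \citet{lemanczyk2000} described all factors of a special class of Gaussian dynamical systems, those with Gaussian self-joinings. For that class one can deduce that the signs determine the series.

\textit{Our contributions:} We answer the reconstruction question under the correlation assumption of \citet{duker2023} and a nondegeneracy assumption on the marginals. Neither stationarity, mixing, a factor structure nor a lower bound on eigenvalues is required. Theorem \ref{th:main} bounds the error for the principal components with eigenvalues above $K$ by $C(\log K)^{-1/5}$. Theorem \ref{th:equiv} deduces that the counts and the series ``$Z_t$ plus white noise'' allow the same linear transformations to be recovered. The answer is therefore the same for Bernoulli, Poisson and all other marginals with bounded means. We show that a logarithmic rate is unavoidable. The best power of the logarithm lies between $1/5$ and $1$, and we do not determine it.

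Two applications follow. Theorem \ref{th:factor} gives an estimator of the common component of a generalized dynamic factor model from counts. It is uniformly consistent as $d$ and the sample size $T$ grow at any relative speed. Theorem \ref{th:wold} shows that, purely atomic spectra aside, a stationary latent series is a function of its counts if and only if its spectral measure is singular.

\textit{Organization:} Section \ref{se:prelim} sets up the problem and Section \ref{se:main} states the main bounds. Sections \ref{se:factor} and \ref{se:wold} treat the two applications, and Section \ref{se:concl} concludes. All proofs are in Appendices \ref{ap:main}--\ref{ap:lemmas}.

\textit{Notation:} A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|V\|_2=(\E\|V\|^2)^{1/2}$ for a random vector $V$. The relation $A\preccurlyeq B$ means that $B-A$ is positive semidefinite, and $\lambda_k(A)$ is the $k$th largest eigenvalue of $A$. Positive constants $C$ and $c$ may change from line to line. They depend only on the quantities named in the statement at hand.

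\section{Preliminaries}\label{se:prelim}

\subsection{Quantities of interest}

Our main results do not distinguish time from cross-section. We therefore stack the $n=dT$ latent variables and counts into vectors
\[
Z=(Z_1,\dots,Z_n)'\sim\mathcal N(0,\Sigma),\qquad X=(X_1,\dots,X_n)',\qquad X_i=F_i^{-1}(\Phi(Z_i)).
\]
Here $\Sigma$ is any correlation matrix, and every coordinate may have its own marginal $F_i$. This covers covariates, missing observations and spatial data. For a random vector $V$, the smallest reconstruction error per observation is
\[
\risk(V\mid X)=\frac1n\E\big\|V-\E[V\mid X]\big\|^2 .
\]
Let $\Pi_K$ be the orthogonal projection onto the eigenvectors of $\Sigma$ with eigenvalues larger than $K$. For large $K$, the vector $\Pi_KZ$ is a finite-sample version of the common component in the sense of \citet{chamberlain1983} and \citet{forni2001}.

Our benchmark is the observation $Z+W$, where $W\sim\mathcal N(0,I_n)$ is independent of $Z$. For a matrix $A$ with $n$ columns, set
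\begin{equation}\label{eq:delta}
\delta(A)=\risk(AZ\mid Z+W)=\frac1n\tr\big(A\Sigma(I_n+\Sigma)^{-1}A'\big).
\end{equation}
If $\|A\|\le1$, then $\delta(A)\le1/2$ by Jensen's inequality, since $\tr\Sigma=n$.

Finally, $\bar h$ denotes the average of the Shannon entropies of $X_1,\dots,X_n$. The entropy of $X_i$ is at most $1+\log(1+\E X_i)$, so $\bar h$ is bounded whenever the means are.

\subsection{Assumptions}

\begin{massump}\label{as:corr}
There is $c_Z\in(0,1)$ with $|\Sigma_{ij}|\le c_Z$ for all $i\ne j$.
\end{massump}

\begin{massump}\label{as:marg}
There is $b<\infty$ such that every $i$ has a level $a_i$ with $\tau_i:=\Phi^{-1}(F_i(a_i))\in[-b,b]$.
\end{massump}

The first assumption is that of \citet{duker2023}. The second says that no count is nearly constant. We will only use the binary variables
\[
Y_i=\ind\{X_i>a_i\}=\ind\{Z_i>\tau_i\},\qquad Y=(Y_1,\dots,Y_n)'.
\]
All upper bounds below hold with $Y$ in place of $X$.

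\section{Error bounds for reconstruction of the latent series}\label{se:main}

The following is our main result.

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{as:corr} and \ref{as:marg} hold. There is a constant $C$, depending only on $c_Z$ and $b$, such that for every $K\ge2$,
\[
\risk(\Pi_KZ\mid X)\le C(\log K)^{-1/5}.
\]
\end{theorem}

Combined with an entropy bound, it compares discretization with additive noise in both directions.

\begin{theorem}\label{th:equiv}
Suppose that Assumptions \ref{as:corr} and \ref{as:marg} hold. Let $\|A\|\le1$ and $\delta=\delta(A)>0$. Then
\begin{equation}\label{eq:equiv}
\frac\delta2\,e^{-4\bar h/\delta}\;\le\;\risk(AZ\mid X)\;\le\;C\big(\log(1/\delta)\big)^{-1/5},
\end{equation}
where $C$ depends only on $c_Z$ and $b$. The lower bound requires neither assumption.
\end{theorem}

Consider any sequence of models with fixed $c_Z$ and $b$ and with bounded means. By \eqref{eq:equiv}, $\risk(AZ\mid X)\to0$ if and only if $\delta(A)\to0$. For $A=I_n$, this gives a criterion for recovering the whole latent series:
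\[
\risk(Z\mid X)\to0\quad\Longleftrightarrow\quad\frac1n\sum_{k=1}^n\min\{\lambda_k(\Sigma),1\}\to0 .
\]

The rate becomes polynomial when the latent series contains white noise, or when its correlations decay at a polynomial rate.

\begin{proposition}\label{pr:poly}
Suppose that Assumption \ref{as:marg} holds and let $K\ge2$. The following bounds hold with $C$ depending only on $b$.
\begin{enumerate}
\item[(i)] If $\Sigma\succcurlyeq\sigma^2I_n$ with $\sigma>0$, then $\risk(\Pi_KZ\mid X)\le CK^{-\sigma^2/24}$.
\item[(ii)] If every row of $\Sigma$ has at most $D\ge1$ entries of absolute value larger than $\alpha\ge0$, then $\risk(\Pi_KZ\mid X)\le C\big(\alpha+(D/K)^{1/24}\big)$.
\end{enumerate}
\end{proposition}

The next two examples show the limits of these results. Both use $X_i=\ind\{Z_i>0\}$.

\begin{example}[A logarithm is unavoidable]\label{ex:log}
Fix $c_Z\in(0,1)$ and $K\ge2$. Let $m=\lfloor K\rfloor+1$ and $k=\lceil C\log m\rceil$. Draw $m$ independent, uniformly distributed orthonormal bases of $\RR^k$. Two vectors from different bases have inner product larger than $c_Z$ in absolute value with probability at most $2e^{-kc_Z^2/2}$. For $C=C(c_Z)$ large, a union bound gives a realization $v_1,\dots,v_n$, $n=mk$, with no such pair.

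Put $Z_i=\ip{v_i}{f}$ with $f\sim\mathcal N(0,I_k)$. All nonzero eigenvalues of $\Sigma$ equal $m$, so $\Pi_KZ=Z$ and $\delta(I_n)=1/(m+1)$. The counts are a function of $f/\|f\|$, which is independent of $\|f\|$. Since $\Var\|f\|$ is bounded below uniformly in $k$,
\[
\risk(\Pi_KZ\mid X)\ge\frac{\Var\|f\|}{k}\ge\frac{c}{\log K}.
\]
Hence the exponent $1/5$ in Theorems \ref{th:main} and \ref{th:equiv} cannot be replaced by a number larger than one.
\end{example}

\begin{example}[One factor]\label{ex:one}
Let $Z_i=\sqrt{1-\sigma^2}\,f+\sigma e_i$ with independent standard normal $f,e_1,\dots,e_n$, where $\sigma^2<1/2$. For $K=n/2\ge2$, every coordinate of $\Pi_KZ$ is the sample mean of the $Z_i$. If $\sigma=0$, the error is $1-2/\pi$ for all $n$, so Assumption \ref{as:corr} cannot be dropped.

If $\sigma>0$, put $x_n=\sigma\{2\log(2n)/(1-\sigma^2)\}^{1/2}$. Given any value $f\ge x_n$, all counts equal one with probability at least $1/2$. Considering $f\in[x_n,x_n+1]$, every estimator of $f$ has mean squared error at least $\Phi'(x_n+1)/24$. The sample mean differs from $\sqrt{1-\sigma^2}\,f$ by a variable of variance $\sigma^2/n$, so
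\[
\risk(\Pi_KZ\mid X)\ge K^{-\sigma^2/(1-\sigma^2)-o(1)}.
\]
The exponent in Proposition \ref{pr:poly}(i) thus has the right order in $\sigma$.
\end{example}

\section{Estimation for latent generalized dynamic factor models}\label{se:factor}

In this section $\{Z_t\}$ is stationary with autocovariances $\Gamma_Z(h)=\E[Z_{t+h}Z_t']$. Neither $\Gamma_Z$ nor the marginals are known. We assume a generalized dynamic factor structure \citep{forni2000}.

\begin{fassump}\label{as:factor}
We have $Z_{i,t}=\chi_{i,t}+\zeta_{i,t}$ with $\chi_{i,t}=\sum_{k\in\ZZ}\psi_{i,k}'f_{t-k}$. The $f_t$ are i.i.d.\ $\mathcal N(0,I_q)$, and $\sum_k(1+|k|)\|\psi_{i,k}\|\le B$ for all $i$, where $B\ge1$. The series $\{\zeta_t\}$ is stationary, centered Gaussian and independent of $\{f_t\}$. Its spectral density satisfies $2\pi f_\zeta\preccurlyeq BI_d$.
\end{fassump}

The factors need not be pervasive, and the idiosyncratic part $\zeta$ may be cross-correlated, degenerate or zero. The target is the common component $\chi_{i,t}$ for $i\le d$ and $t\le T$. The levels $a_i$ and the constants $b$, $c_Z$ and $q$ are treated as given; upper bounds for these constants suffice.

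\subsection{Estimation procedure}

Fix a block size $m$ and set $n=m^2$, $K=\sqrt{m/q}$ and $\eta=n^{-3}$.

\textit{Step 1.} We invert the link function of the binary series, as in \citet{duker2023}. Let $\widehat p_i$ be the sample mean of $Y_{i,t}$. For $0\le h<m$, let $\widehat p_{ij}(h)$ be the sample mean of $Y_{i,t+h}Y_{j,t}$. Let $\widehat\tau_i$ be $\Phi^{-1}(1-\widehat p_i)$ truncated to $[-b,b]$. Write $\ell(x,y,\rho)$ for the probability that a standard normal pair with correlation $\rho$ lies in $(x,\infty)\times(y,\infty)$. Set $\widehat\Gamma_{Z,ii}(0)=1$ and, for all other entries,
\[
\widehat\Gamma_{Z,ij}(h)=\operatorname*{arg\,min}_{|\rho|\le c_Z}\big|\ell(\widehat\tau_i,\widehat\tau_j,\rho)-\widehat p_{ij}(h)\big| .
\]

\textit{Step 2.} Cover the data by $\lceil d/m\rceil\lceil T/m\rceil$ blocks, each consisting of $m$ series at $m$ consecutive times. Stack a block as in Section \ref{se:prelim}. Step 1 provides its thresholds $\widehat\tau\in\RR^n$ and an estimate of its correlation matrix. Let $\widehat\Sigma$ be the correlation matrix nearest to this estimate in Frobenius norm.

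\textit{Step 3.} Let $\widehat x$ be the mean of the density on $\RR^n$ proportional to
\begin{equation}\label{eq:post}
e^{-\|x\|^2/2}\prod_{i=1}^n\Phi\Big((2Y_i-1)\big((\widehat\Sigma^{1/2}x)_i-\widehat\tau_i\big)/\eta\Big).
\end{equation}
This density is smooth and strongly log-concave. Put $\varphi(x)=\min\{(x-1)_+,1\}$. The estimator $\widehat\chi$ for the block is $\varphi(\widehat\Sigma/K)\widehat\Sigma^{1/2}\widehat x$, projected onto the centered ball of radius $n$. Where blocks overlap, use any one of them, fixed in advance.

\subsection{Theoretical properties}

\begin{theorem}\label{th:factor}
Suppose that Assumptions \ref{as:corr}, \ref{as:marg} and \ref{as:factor} hold, and that $4q\le m\le\min\{d,T^{1/250}\}$. Then, with $C$ depending only on $c_Z$, $b$ and $B$,
\begin{equation}\label{eq:factor}
\frac1{dT}\sum_{i=1}^d\sum_{t=1}^T\E(\widehat\chi_{i,t}-\chi_{i,t})^2\le C\big(\log(m/q)\big)^{-1/5}.
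\end{equation}
If also $2\pi f_\zeta\succcurlyeq\sigma^2I_d$, the bound improves to $C(q/m)^{\sigma^2/48}$.

Conversely, if $d\ge2$ and $q\ge C\log d$, there is a model satisfying the three assumptions in which the left-hand side of \eqref{eq:factor} is at least $c/\log d$ for every estimator and every $T$.
\end{theorem}

For fixed $q$, the largest admissible $m$ gives uniform consistency as $\min\{d,T\}\to\infty$. If $T\ge d$, $C\log d\le q\le d^{1/500}$ and $d$ is large, the minimax risk lies between $c(\log d)^{-1}$ and $C(\log d)^{-1/5}$. The exponent $1/250$ has not been optimized and is not a recommendation for practice.

\section{Stationary series of fixed dimension}\label{se:wold}

Let $\{Z_t\}$ be stationary with $d$ fixed. The Lebesgue decomposition of its spectral measure splits it into independent stationary Gaussian series, $Z_t=Z_t^{\rm s}+Z_t^{\rm ac}$. The first has a singular spectral measure and the second an absolutely continuous one. Identities between $\sigma$-fields are meant up to null sets.

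\begin{theorem}\label{th:wold}
Suppose that every marginal $F_i$ has finite entropy and is not a point mass. Suppose also that no component $\{Z_{i,t}\}$ has a purely atomic spectral measure. Then
\begin{equation}\label{eq:wold}
\bigcap_{t\in\ZZ}\sigma(X_r:r\le t)=\sigma(Z_t^{\rm s}:t\in\ZZ).
\end{equation}
Moreover, $\{Z_t\}$ is a measurable function of $\{X_t\}$ if and only if its spectral measure is singular.
\end{theorem}

Assumption \ref{as:corr} is not needed here, so every ergodic latent series is covered. Some condition on atoms is necessary, since the signs of a Gaussian sinusoid do not reveal its amplitude. The inclusion ``$\subset$'' in \eqref{eq:wold} follows from classical entropy theory. The content of the theorem is the reverse inclusion: one bit per component and time point determines the singular part exactly.

\section{Conclusions}\label{se:concl}

This work studied the recovery of a latent Gaussian series from its counts. Under two weak assumptions, the recoverable linear features are the same as under additive white noise, whatever the marginals. The speed of recovery can be much lower than under white noise: it is logarithmic in the worst case, and polynomial once the latent series itself contains white noise.

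The exact power of the logarithm remains open. The obstruction in Example \ref{ex:log} is an unknown scale, which a second threshold in each coordinate could remove. It would be interesting to know whether three levels per count always give a polynomial rate.

\appendix

\section{Proofs of the main results}\label{ap:main}

\subsection{Roadmap}

Write $U=\Sigma^{1/2}$ and $Z=Ug$ with $g\sim\mathcal N(0,I_n)$. The columns $u_1,\dots,u_n$ of $U$ are unit vectors, and $Z_i=\ip{u_i}{g}$. The vector $Y$ tells us in which convex cell of the hyperplanes $\{x:\ip{u_i}{x}=\tau_i\}$ the point $g$ lies. The likelihood is flat on that cell, so there is no curvature to exploit. We proceed in four steps.

Lemma \ref{le:J} constructs a random matrix $0\preccurlyeq J\preccurlyeq I_n$ whose mean $\bar J$ dominates the mean posterior covariance of $g$. The quantity $u_i'Ju_i$ is small when $g$ is near the $i$th hyperplane.

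Lemma \ref{le:weights} builds weights $\xi_i$ of mean one that concentrate on these rare events. The construction has a free matrix parameter $Q$, and the weights $\xi_i,\xi_j$ are nearly uncorrelated when $u_i'Qu_j$ is small.

Lemma \ref{le:sampling} shows that nearly uncorrelated weights transfer the smallness of $J$ from the nearby hyperplanes to the leading principal components.

It remains to find a good $Q$ for an arbitrary $\Sigma$. We take $Q=\bar J$ itself. If many of the $u_j$ share a common direction, then that direction is recoverable, and $\bar J$ nearly annihilates it. This is Lemma \ref{le:few}, the only one of the four steps that uses Assumption \ref{as:corr}.

\subsection{Proofs}

We use throughout that $\risk(\,\cdot\mid X)\le\risk(\,\cdot\mid Y)$ and that $\risk(AZ\mid Y)\le1$ for $\|A\|\le1$.

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume that $L=\log K$ exceeds a large constant. Apply Lemma \ref{le:weights} with
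\[
Q=\bar J,\qquad\varepsilon=L^{-1/5},\qquad M=K^{1/20}.
\]
If $i\notin\cI$, then $\E[\xi_iu_i'Ju_i]=u_i'\bar Ju_i<\varepsilon$. If $i\in\cI$, this expectation is at most $4M^{-\varepsilon/4}=4e^{-L^{4/5}/80}\le\varepsilon$.

Fix $i\in\cI$ and apply Lemma \ref{le:few} with the unit vector $x=\bar J^{1/2}u_i/s_i$ and $D=\lceil K^{1/4}\rceil$. For all but at most $D$ indices $j\in\cI$,
\[
|\varrho_{ij}|=\frac{|\ip{x}{\bar J^{1/2}u_j}|}{s_j}\le\frac{C}{\sqrt{\varepsilon L}}=C\varepsilon^2\le\frac{\varepsilon}{16}.
\]
For these $j$, \eqref{eq:cov} gives $|\Cov(\xi_i,\xi_j)|\le C\varepsilon$. The covariance vanishes if $i$ or $j$ is outside $\cI$, and it never exceeds $2M^5=2K^{1/4}$ in absolute value. Lemma \ref{le:sampling} now yields
\[
\risk(\Pi_KZ\mid Y)\le2\varepsilon+9\big(C\varepsilon+4K^{-1/2}\big)\le CL^{-1/5}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:equiv}]
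For the upper bound we may assume $\delta\le1/4$. Since $\Sigma(I_n-\Pi_K)\preccurlyeq(1+K)\Sigma(I_n+\Sigma)^{-1}$,
\[
\risk(AZ\mid X)\le2\risk(\Pi_KZ\mid X)+\frac2n\E\|A(I_n-\Pi_K)Z\|^2\le C(\log K)^{-1/5}+2(1+K)\delta .
\]
Take $K=\delta^{-1/2}$.

For the lower bound we may assume $0<\bar h<\infty$. Let $S=\E\Cov(g\mid X)$, so that $S\preccurlyeq I_n$ and $n\risk(AZ\mid X)=\tr(AUSUA')$. The mutual information between $g$ and $X$ is at most $n\bar h$. It is at least $-\frac12\log\det S$, because the Gaussian law maximizes differential entropy for a given covariance.

Let $P$ project onto the eigenvectors of $S$ with eigenvalues below $\theta=e^{-4\bar h/\delta}$. By the above, its rank is at most $2n\bar h/\log(1/\theta)=n\delta/2$. Also,
\[
\|AU(I_n-P)\|_F^2\le n\risk(AZ\mid X)/\theta .
\]
The matrix $A_1=AU(I_n+\Sigma)^{-1/2}$ has $\|A_1\|\le1$ and $\|A_1\|_F^2=n\delta$. Its Frobenius distance from $AUP(I_n+\Sigma)^{-1/2}$, a matrix of rank at most $n\delta/2$, is at most $\|AU(I_n-P)\|_F$. The Eckart--Young theorem gives $n\delta\le n\delta/2+n\risk(AZ\mid X)/\theta$, as claimed.
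\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:poly}]
For (i), use Lemma \ref{le:weights} with $Q=\sigma^2\Sigma^{-1}$, $\varepsilon=\sigma^2$ and $M=K^{1/6}$. Then $u_i'Qu_j=\sigma^2\ind\{i=j\}$, so all indices lie in $\cI$ and the weights are uncorrelated. Lemma \ref{le:sampling} with $D=1$ gives the bound $8K^{-\sigma^2/24}+18K^{-1/6}$.

For (ii), use $Q=I_n$, $\varepsilon=1$ and $M=(K/D)^{1/6}$, so that $\varrho_{ij}=\Sigma_{ij}$. For $\alpha\le1/16$ we obtain the bound $8(D/K)^{1/24}+C\alpha+18(D/K)^{1/6}$.

If $\alpha>1/16$, or if the condition on $M$ in Lemma \ref{le:weights} fails, the asserted bounds exceed one for large $C$.
\end{proof}

\section{Proofs for the applications}\label{ap:appl}

Both applications use the following comparison of a signal with the leading principal components.

\begin{lemma}\label{le:approx}
Let $Z=\chi+\zeta$ with independent centered $\chi$ and $\zeta$ having covariance matrices $\Sigma_\chi$ and $\Sigma_\zeta$. For $A=\varphi(\Sigma/K)$, we have $\risk(AZ\mid Y)\le\risk(\Pi_KZ\mid Y)$ and
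\[
\E\|AZ-\chi\|^2\le\sum_{k=1}^n\min\{\lambda_k(\Sigma_\chi),2K\}+\tr(\Pi_K\Sigma_\zeta).
\]
\end{lemma}

\begin{proof}
The first claim holds because $A=A\Pi_K$ and $\|A\|\le1$. For the second, let $P=I_n-\Pi_{2K}$. Since $(I_n-A)^2\preccurlyeq P$ and $A^2\preccurlyeq\Pi_K$, the left-hand side is at most $\tr(P\Sigma_\chi P)+\tr(\Pi_K\Sigma_\zeta)$. Now $\lambda_k(P\Sigma_\chi P)\le\lambda_k(\Sigma_\chi)$ and $P\Sigma_\chi P\preccurlyeq P\Sigma P\preccurlyeq2KI_n$.
\end{proof}

\subsection{Case of latent factor models}

\begin{proof}[Proof of Theorem \ref{th:factor}]
There are at most $4dT/n$ blocks, so it suffices to bound $n^{-1}\E\|\widehat\chi-\chi\|^2$ for one block. Let $\Sigma$ and $\tau$ be its true parameters and put $V=\varphi(\Sigma/K)Z$. Let $\chi^*(Y)$ be the estimator of Step 3 computed with $(\Sigma,\tau)$ in place of $(\widehat\Sigma,\widehat\tau)$. We compare $\chi$, $V$, $\chi^*(Y)$ and $\widehat\chi$ in turn.

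\textit{Approximation error.} Split $\Sigma_\chi$ according to whether the shocks $f_t$ occur inside or outside the time window of the block. The first part has rank at most $qm$. The second has trace at most $m\max_i\sum_k|k|\|\psi_{i,k}\|^2\le mB^2$. Also $\|\Sigma_\zeta\|\le B$, and $\Pi_K$ has rank at most $n/K$. By Lemma \ref{le:approx} and Weyl's inequality,
\begin{equation}\label{eq:f1}
n^{-1}\E\|V-\chi\|^2\le2Kq/m+B^2/m+B/K\le C\sqrt{q/m}.
\end{equation}

\textit{Error with known parameters.} Let $\widetilde Y_i=\ind\{Z_i+\eta W_i>\tau_i\}$, so that $\Prob[\widetilde Y\ne Y]\le n\eta$. Let $\mathcal P$ be the projection onto the ball of radius $n$. With the true parameters, \eqref{eq:post} is the posterior density of $g$ for data generated as $\widetilde Y$. Hence $\chi^*(\widetilde Y)=\mathcal P\E[V\mid\widetilde Y]$. Define $\chi^0(Y)=\mathcal P\E[V\mid Y]$, and set $\chi^0=0$ at values of $Y$ having probability zero.

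Exchanging $Y$ and $\widetilde Y$ in $\chi^*$ or $\chi^0$ costs at most $2n\sqrt{n\eta}=2$ in the norm $\|\cdot\|_2$. Moreover, $\mathcal P$ is a contraction and $\|V-\mathcal PV\|_2^2\le\E\|V\|^4/n^2\le3$. Therefore
\begin{equation}\label{eq:f2}
\|\chi^*(Y)-V\|_2\le4+\|\E[V\mid\widetilde Y]-V\|_2\le4+\|\chi^0(\widetilde Y)-V\|_2\le8+\sqrt{n\risk(\Pi_KZ\mid Y)}.
\end{equation}

\textit{Stability in the parameters.} Put $\Delta=\|\widehat\Sigma-\Sigma\|_F+\|\widehat\tau-\tau\|$. We claim that, for every realization of the data,
\begin{equation}\label{eq:f3}
\|\widehat\chi-\chi^*(Y)\|\le Cn^{14}\Delta^{1/2}.
\end{equation}
This is trivial if $\Delta>1$, so let $\Delta\le1$. Let $\widehat\nu\propto e^{-\widehat\Lambda}$ be the density \eqref{eq:post}, and let $\nu\propto e^{-\Lambda}$ be its version with the true parameters.

Recall that $-1<(\log\Phi)''<0$. Thus both potentials have Hessian at least $I_n$. Also $\nabla\Lambda(x)=x+Ur(Ux-\tau)$, where $r$ depends only on $Y$, is $\eta^{-2}$-Lipschitz and has $\|r(0)\|\le\sqrt n/\eta$. The matrices $U$ and $\widehat\Sigma^{1/2}$ have norm at most $\sqrt n$, and $\|\widehat\Sigma^{1/2}-U\|\le\|\widehat\Sigma-\Sigma\|^{1/2}\le\Delta^{1/2}$. It follows that
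\[
\|\nabla\Lambda(0)\|\le Cn\eta^{-2},\qquad
\|\nabla\widehat\Lambda(x)-\nabla\Lambda(x)\|\le C\sqrt n\,\eta^{-2}\Delta^{1/2}(1+\|x\|).
\]
Integration by parts gives $n=\int\ip{\nabla\Lambda(x)}{x}\,d\nu\ge\int(\|x\|^2+\ip{\nabla\Lambda(0)}{x})\,d\nu$. Hence $(\int\|x\|^2d\nu)^{1/2}\le Cn\eta^{-2}$.

By the transportation and logarithmic Sobolev inequalities for $\widehat\nu$ \citep[see][]{otto2000}, the quadratic Wasserstein distance between $\nu$ and $\widehat\nu$ is at most $(\int\|\nabla\widehat\Lambda-\nabla\Lambda\|^2d\nu)^{1/2}$. Their means therefore differ by at most $Cn^{3/2}\eta^{-4}\Delta^{1/2}$. Finally, $x\mapsto\varphi(x/K)\sqrt x$ is $2$-Lipschitz, and so it is $2$-Lipschitz on positive semidefinite matrices in Frobenius norm. The left-hand side of \eqref{eq:f3} is thus at most $Cn^2\eta^{-4}\Delta^{1/2}+Cn\eta^{-2}\Delta$, which proves the claim.

\textit{Parameter error.} We use the normal comparison inequality of \citet{li2002}: the joint distribution functions of two standardized Gaussian vectors with correlations $\rho_{kl}$ and $\widetilde\rho_{kl}$ differ by at most $(2\pi)^{-1}\sum_{k<l}|\arcsin\rho_{kl}-\arcsin\widetilde\rho_{kl}|$. Compare two summands of $\widehat p_{ij}(h)$ with independent copies. Their covariance is then bounded by the sum of the four absolute latent cross-correlations.

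Assumption \ref{as:factor} gives $\sum_t\Gamma_{Z,kl}(t)^2\le C$. By the Cauchy--Schwarz inequality,
\[
\Var\widehat p_{ij}(h)\le\frac CT\sum_{k,l\in\{i,j\}}\sum_{|t|\le2T}|\Gamma_{Z,kl}(t)|\le CT^{-1/2}.
\]
This includes $\widehat p_i=\widehat p_{ii}(0)$. The function $\ell$ is Lipschitz in its first two arguments. Its derivative in $\rho$ is the bivariate normal density, which is bounded below on $[-b,b]^2\times[-c_Z,c_Z]$. Hence all estimates in Step 1 have mean squared error at most $CT^{-1/2}$. Projection onto the convex set of correlation matrices does not increase the Frobenius error, so $\E\Delta\le CnT^{-1/4}$. By \eqref{eq:f3},
\[
n^{-1}\E\|\widehat\chi-\chi^*(Y)\|^2\le Cm^{56}T^{-1/4}\le C/m .
\]

Together with \eqref{eq:f1} and \eqref{eq:f2}, this gives $n^{-1}\E\|\widehat\chi-\chi\|^2\le C\sqrt{q/m}+C\risk(\Pi_KZ\mid Y)$. Both upper bounds now follow from Theorem \ref{th:main} and Proposition \ref{pr:poly}(i).

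\textit{Lower bound.} As in Example \ref{ex:log}, choose unit vectors $v_1,\dots,v_d$ in $\RR^k$, $k\le C\log d$, with inner products at most $c_Z$ in absolute value. Using only $k$ of the factors, set $\chi_{i,t}=\ip{v_i}{f_t}$, $\zeta=0$ and $X_{i,t}=\ind\{Z_{i,t}>0\}$. Even given all directions $f_t/\|f_t\|$, the smallest mean squared error for $\chi_{i,t}$ is $\Var\|f_t\|/k\ge c/\log d$.
\end{proof}

\subsection{Case of stationary series of fixed dimension}

\begin{proof}[Proof of Theorem \ref{th:wold}]
Let $\mathcal X=\sigma(X_t:t\in\ZZ)$. We first show that $Z_0^{\rm s}$ is $\mathcal X$-measurable. This can be done componentwise, so let $d=1$. Since the marginal is not a point mass, some finite threshold $\tau$ is available.

\textit{Case 1: $\sup_{h\ne0}|\Gamma_Z(h)|<1$.} Apply Lemma \ref{le:approx} to $n$ consecutive observations, with $\chi=Z^{\rm s}$ and $\zeta=Z^{\rm ac}$. The Kolmogorov--Szeg\H o formula for the prediction error ignores the singular part of a spectral measure. Applied to $Z^{\rm s}$ plus unit white noise, it gives $n^{-1}\log\det(I_n+\Sigma_\chi)\to0$. Since $\min\{x,2K\}\le2K\log_2(1+x)$, the first term in Lemma \ref{le:approx} is $o(n)$.

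Let $p$ be the spectral density of $Z^{\rm ac}$ with respect to normalized Lebesgue measure. Splitting $p$ at height $\sqrt K$ shows that $n^{-1}\tr(\Pi_K\Sigma_\zeta)\le K^{-1/2}+\int(p-\sqrt K)_+$. By stationarity and Theorem \ref{th:main},
\[
\E\Var(Z_0^{\rm s}\mid\mathcal X)\le\liminf_{n\to\infty}\risk(\chi\mid Y)\le C(\log K)^{-1/5}+2K^{-1/2}+2\int(p-\sqrt K)_+ .
\]
The right-hand side tends to zero as $K\to\infty$.

\textit{Case 2: $\sup_{h\ne0}|\Gamma_Z(h)|=1$.} Let $\mathcal H$ be the closed linear span of the $Z_t$ in $L^2$. Suppose that $Z_{t_k}\to V$ weakly in $\mathcal H$ and that $s^2=1-\|V\|_2^2>0$. Then $Z_{t_k}-V$ is asymptotically $\mathcal N(0,s^2)$ and asymptotically independent of any finite subset of $\mathcal H$. Hence $\ind\{Z_{t_k}>\tau\}\to\Phi((V-\tau)/s)$ weakly in $L^2$. The space $L^2(\mathcal X)$ is weakly closed, so $V$ is $\mathcal X$-measurable.

Let $\mathcal H_0$ be the closed span of all such $V$. It is shift invariant, and it suffices to show that $\mathcal H_0=\mathcal H$. We adapt the proof of Weil's lemma on monothetic groups. Suppose that $\mathcal H_0\ne\mathcal H$. Then the projection $V_0$ of $Z_0$ onto $\mathcal H_0^\perp$ has norm $\kappa>0$. Set
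\[
\mathcal B=\{t\in\ZZ:\|Z_t-Z_0\|_2<\kappa/2\}.
\]
For $t\in\mathcal B$ we have $\E[Z_tV_0]\ge\kappa^2/2$. Weak limits along $\mathcal B$ thus lie outside $\mathcal H_0$. They have norm one and are therefore strong limits. So $\{Z_t:t\in\mathcal B\}$ is relatively compact.

In the present case $\inf_{h>0}\|Z_{2h}-Z_0\|_2=0$. Taking multiples of such $h$ shows that every $Z_t$ is a limit of variables with positive time index. By compactness there are positive integers $t_1,\dots,t_N$ such that every $t\in\mathcal B$ has some $j$ with $\|Z_t-Z_{t_j}\|_2<\kappa/2$, that is, $t-t_j\in\mathcal B$. Since $0\in\mathcal B=-\mathcal B$, the set $\mathcal B$ has bounded gaps. The whole orbit $\{Z_t:t\in\ZZ\}$ is then relatively compact. So $\Gamma_Z$ is almost periodic and the spectral measure is purely atomic, contrary to assumption.

\textit{The remote past.} Return to general $d$. We may realize $Z^{\rm ac}$ as a two-sided moving average of i.i.d.\ vectors $e_t$ independent of $Z^{\rm s}$. Let $\mathcal Q$ be the Pinsker $\sigma$-field, that is, the largest zero entropy factor, of the series $(Z_t^{\rm s},e_t)$. We use three classical facts.
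\begin{enumerate}
\item[(a)] A stationary Gaussian series with singular spectral measure has zero entropy \citep{delarue1993}.
\item[(b)] If the shifts of a $\sigma$-field increase to the full $\sigma$-field, their intersection contains $\mathcal Q$ \citep{rokhlin1967}.
\item[(c)] Since $X_0$ has finite entropy, the left-hand side of \eqref{eq:wold} equals $\mathcal Q\cap\mathcal X$ \citep{rokhlin1967}.
\end{enumerate}
Apply (b) to $\sigma(Z^{\rm s})\vee\sigma(e_t:t\le0)$. By independence and Kolmogorov's zero-one law, $\mathcal Q\subset\sigma(Z^{\rm s})$, and (a) gives equality. We have shown that $\sigma(Z^{\rm s})\subset\mathcal X$, so (c) proves \eqref{eq:wold}.

\textit{The last assertion.} A singular spectral measure means that $Z=Z^{\rm s}$, which is $\mathcal X$-measurable. Conversely, suppose that $Z_0$ is $\mathcal X$-measurable. By martingale convergence and stationarity, $\risk(Z\mid X)\to0$ for $T$ consecutive observations as $T\to\infty$. The lower bound in \eqref{eq:equiv} forces $\delta(I_n)\to0$. However, $\delta(I_n)$ is at least the error of an observer who knows $Z^{\rm s}$ and the entire noisy series. By the Wiener filter formula this error is $d^{-1}\int\tr\big(p(I_d+p)^{-1}\big)$, where $p$ is the matrix spectral density of $Z^{\rm ac}$. Hence $p=0$.
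\end{proof}

\section{Technical lemmas and their proofs}\label{ap:lemmas}

Assumption \ref{as:marg} is in force throughout this appendix.

\subsection{A matrix that is small near the thresholds}

We need the contraction theorem of \citet{caffarelli2000} in the following form. Let $\gamma$ be the standard Gaussian measure on $\RR^n$ and let $O$ be a nonempty open convex set. Then some $1$-Lipschitz gradient of a convex function maps $\gamma$ to $\gamma(\,\cdot\mid O)$.

\begin{lemma}\label{le:J}
There is a symmetric matrix $J=J(g)$ with $0\preccurlyeq J\preccurlyeq I_n$ and mean $\bar J$ such that, for all $v\in\RR^n$, all $i$ and all $\eta>0$,
\begin{align}
\E\Var(\ip{v}{g}\mid Y)&\le v'\bar Jv,\label{eq:J1}\\
\E\big[u_i'Ju_i\,\ind\{|Z_i-\tau_i|<\eta\}\big]&\le\eta^{3/2}.\label{eq:J2}
\end{align}
\end{lemma}

\begin{proof}
Given $Y=y$, the law of $g$ is $\gamma$ conditioned on an open convex cell. Let $\mathcal T_y$ be Caffarelli's map for this cell. We may realize $g=\mathcal T_Y(\widetilde g)$ with $\widetilde g\sim\gamma$ independent of $Y$. The Jacobian $J_0$ of $\mathcal T_Y$ at $\widetilde g$ exists almost surely, is symmetric and satisfies $0\preccurlyeq J_0\preccurlyeq I_n$. Set $J=\E[J_0\mid g]$. The Gaussian Poincar\'e inequality gives
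\[
\E\Var(\ip{v}{g}\mid Y)\le\E\|J_0v\|^2\le\E[v'J_0v],
\]
which is \eqref{eq:J1}.

For \eqref{eq:J2}, let $f(z)=-\operatorname{sign}(z-\tau_i)(\eta-|z-\tau_i|)_+$. On each side of $\tau_i$, this function is Lipschitz with derivative $\ind\{|z-\tau_i|<\eta\}$. For fixed $y$, the variable $\ip{u_i}{\mathcal T_y(\widetilde g)}$ stays on one side of $\tau_i$ and has no atoms. The jump of $f$ is therefore never met. Gaussian integration by parts in $\widetilde g$, in the direction $u_i$ and conditionally on $Y$, gives
\[
\E\big[u_i'J_0u_i\,\ind\{|Z_i-\tau_i|<\eta\}\big]=\E\big[\ip{u_i}{\widetilde g}f(Z_i)\big]\le\big(\E f(Z_i)^2\big)^{1/2}\le\eta^{3/2}.\qedhere
\]
\end{proof}

\subsection{Weights and their covariances}

The next construction splits off an independent Gaussian part of $g$. For $Q$ proportional to $\Sigma^{-1}$, this is the splitting used by \citet{barber2018} to study Gaussian sign vectors.

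\begin{lemma}\label{le:weights}
Let $0\preccurlyeq Q\preccurlyeq I_n$ be deterministic. Let $\varepsilon\in(0,1]$ and $M>1$ satisfy $\varepsilon\log M\ge2(b+1)^2$. Put
\[
s_i^2=u_i'Qu_i,\qquad\cI=\{i:s_i^2\ge\varepsilon\},\qquad\varrho_{ij}=\frac{u_i'Qu_j}{s_is_j}\quad(i,j\in\cI).
\]
On an extended probability space there are random variables $\xi_i\in[0,2M^5]$ with mean one, so that $|\Cov(\xi_i,\xi_j)|\le2M^5$, having the following properties. For $i\notin\cI$, $\xi_i=1$. For $i\in\cI$,
\begin{equation}\label{eq:small}
\E[\xi_iu_i'Ju_i]\le4M^{-\varepsilon/4}.
\end{equation}
There are variables $\beta_i$ with $\E\beta_i^2\le C/\varepsilon$ such that, for $i,j\in\cI$ with $|\varrho_{ij}|\le\varepsilon/16$,
\begin{equation}\label{eq:cov}
|\Cov(\xi_i,\xi_j)|\le\frac{C|\varrho_{ij}|}{\varepsilon},\qquad
\big|\Cov(\xi_i,\xi_j)-\varrho_{ij}\E[\beta_i\beta_j]\big|\le\frac{C\varrho_{ij}^2}{\varepsilon^2}.
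\end{equation}
The constant $C$ depends only on $b$.
\end{lemma}

\begin{proof}
Write $g=g^0+g^1$ with independent centered Gaussian vectors having covariances $I_n-Q$ and $Q$. For $i\in\cI$ we have $Z_i=Z_i^0+s_iN_i$ with $Z_i^0=\ip{u_i}{g^0}$. The $N_i$ are standard normal, have correlations $\varrho_{ij}$, and are independent of $g^0$. Set $r=(\frac\varepsilon2\log M)^{1/2}\ge b+1$ and $\eta=M^{-4}$. With $A_i=\{|Z_i-\tau_i|<\eta\}$, define
\[
\xi_i=\ind\{|Z_i^0|\le r\}\frac{\ind_{A_i}}{\Prob[A_i\mid g^0]}+\ind\{|Z_i^0|>r\},\qquad i\in\cI .
\]
Then $\E[\xi_i\mid g^0]=1$. If $|Z_i^0|\le r$, the conditional density of $Z_i$ on $(\tau_i-\eta,\tau_i+\eta)$ is at least $e^{-2r^2/\varepsilon}/\sqrt{2\pi}$. Hence $\Prob[A_i\mid g^0]\ge\eta/(2M)$ and $\xi_i\le2M^5$. By \eqref{eq:J2},
\[
\E[\xi_iu_i'Ju_i]\le2M\eta^{1/2}+2e^{-r^2/2}=2M^{-1}+2M^{-\varepsilon/4},
\]
which gives \eqref{eq:small}.

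Let $H_k$ be the $k$th Hermite polynomial and put $\beta_{i,k}=\E[\xi_iH_k(N_i)\mid g^0]/\sqrt{k!}$. Given $g^0$, the weight $\xi_i$ is a bounded function of $N_i$ with mean one. Its Hermite expansion yields
\begin{equation}\label{eq:mehler}
\Cov(\xi_i,\xi_j)=\sum_{k\ge1}\varrho_{ij}^k\E[\beta_{i,k}\beta_{j,k}].
\end{equation}
For $k\ge1$, the coefficient $\beta_{i,k}$ vanishes if $|Z_i^0|>r$. Otherwise it is an average of $H_k(y)/\sqrt{k!}$ over values $|y|\le\omega/\sqrt\varepsilon$, where $\omega=b+1+|Z_i^0|$. Recall that $H_k(y)=\E(y+\mathrm iN)^k$ for a standard normal $N$. Taking $N$ independent of $\omega$, we get
\[
\E\beta_{i,k}^2\le\frac{\E(\omega^2+N^2)^k}{\varepsilon^kk!}\le\Big(\frac8\varepsilon\Big)^k\E e^{(\omega^2+N^2)/8}\le C\Big(\frac8\varepsilon\Big)^k .
\]
Summing the geometric series in \eqref{eq:mehler} proves \eqref{eq:cov} with $\beta_i=\beta_{i,1}$.
\end{proof}

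\subsection{From nearby hyperplanes to principal components}

The weighted Frobenius norm in the next proof is modeled on the proof of the quantum leftover hash lemma in \citet{renner2005}.

\begin{lemma}\label{le:sampling}
Let $\xi_1,\dots,\xi_n$ be bounded nonnegative variables with mean one. Suppose that $|\Cov(\xi_i,\xi_j)|\le\alpha_1$ for all pairs $(i,j)$, and that $|\Cov(\xi_i,\xi_j)|\le\alpha_0$ for all but at most $nD$ pairs. Then
\[
\risk(\Pi_KZ\mid Y)\le\frac2n\sum_{i=1}^n\E[\xi_iu_i'Ju_i]+9\Big(\alpha_0+\frac{\alpha_1D}K\Big).
\]
\end{lemma}

\begin{proof}
Write $U_+=U\Pi_K$, $U_-=U-U_+$, $\Xi=\diag(\xi_1,\dots,\xi_n)$ and $\Theta=\Xi-I_n$. By \eqref{eq:J1},
\[
\risk(\Pi_KZ\mid Y)\le R:=n^{-1}\E\tr(JU_+^2).
\]
Since $U_+U_-=0$ and $U_-\Xi U_-\succcurlyeq0$,
\[
\sum_i\xi_iu_iu_i'=U\Xi U\succcurlyeq U_+^2+U_+\Theta U_++U_+\Theta U_-+U_-\Theta U_+ .
\]
Multiplying by $J$ and taking traces gives
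\begin{equation}\label{eq:trace}
\tr(JU_+^2)\le\sum_i\xi_iu_i'Ju_i+|\tr(JU_+\Theta U_+)|+2|\tr(JU_+\Theta U_-)|.
\end{equation}
As $J^2\preccurlyeq J$, we have $\|U_+^{1/2}JU_+^{1/2}\|_F^2=\tr((JU_+)^2)\le\|JU_+\|_F^2\le\tr(JU_+^2)$. The Cauchy--Schwarz inequality then gives
\begin{align*}
|\tr(JU_+\Theta U_+)|&\le\tr(JU_+^2)^{1/2}\,\|U_+^{1/2}\Theta U_+^{1/2}\|_F,\\
|\tr(JU_+\Theta U_-)|&\le\tr(JU_+^2)^{1/2}\,\|\Pi_K\Theta U_-\|_F .
\end{align*}
The second moments of the two Frobenius norms are
\[
\sum_{i,j}\Cov(\xi_i,\xi_j)(U_+)_{ij}^2\qquad\text{and}\qquad\sum_{i,j}\Cov(\xi_i,\xi_j)(\Pi_K)_{ij}(U_-^2)_{ij}.
\]
In each sum, the absolute values of the deterministic coefficients add up to at most $n$. Indeed, $\|U_+\|_F^2\le n$, while $\|\Pi_K\|_F^2\le n/K$ and $\|U_-^2\|_F^2\le Kn$. Each single coefficient is at most $1/K$ in absolute value. This holds because $\Sigma$ has unit diagonal and the positive semidefinite matrices involved satisfy
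\[
U_+\preccurlyeq\Sigma/\sqrt K,\qquad\Pi_K\preccurlyeq\Sigma/K,\qquad U_-^2\preccurlyeq\Sigma .
\]
Both second moments are thus at most $n\alpha$, where $\alpha=\alpha_0+\alpha_1D/K$. Taking expectations in \eqref{eq:trace},
\[
R\le\frac1n\sum_i\E[\xi_iu_i'Ju_i]+3\sqrt{R\alpha}.
\]
The claim follows from $3\sqrt{R\alpha}\le(R+9\alpha)/2$.
\end{proof}

\subsection{Directions shared by many observations}

\begin{lemma}\label{le:few}
Suppose that Assumption \ref{as:corr} also holds. There is $C$, depending only on $c_Z$ and $b$, such that for every unit vector $x$ and every integer $D\ge2$, fewer than $D$ indices $j$ satisfy
\[
|\ip{x}{\bar J^{1/2}u_j}|>C/\sqrt{\log D}.
\]
\end{lemma}

\begin{proof}
By enlarging $C$, we may assume that $D$ exceeds a large constant. Let $\mathcal D$ be any set of $D$ indices. Replacing $(u_j,\tau_j)$ by $(-u_j,-\tau_j)$ affects neither $J$ nor the validity of Lemma \ref{le:weights}. So we may assume that $\ip{x}{\bar J^{1/2}u_j}\ge0$ for $j\in\mathcal D$. It then suffices to find $w$ in the convex hull of $\{u_j:j\in\mathcal D\}$ with
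\begin{equation}\label{eq:goal}
w'\bar Jw\le C/\lambda,\qquad\lambda=\tfrac14\log D .
\end{equation}
All indices below range over $\mathcal D$.

\textit{Step 1: choice of $w$.} We reduce correlations by an exponential tilt, in the spirit of \citet{eldan2020}. Let $w$ maximize
\[
v\mapsto\log\sum_je^{\lambda\ip{v}{u_j}}-\frac\lambda2\|v\|^2,
\]
and let $\mu$ be the probability vector with $\mu_j\propto e^{\lambda\ip{w}{u_j}}$. The first-order condition reads $w=\sum_j\mu_ju_j$. Comparing $w$ with $w+y/\lambda$ gives $\sum_j\mu_je^{\ip{y}{u_j-w}}\le e^{\|y\|^2/(2\lambda)}$ for all $y$. Hence, for $\|y\|\le1$ and $t>0$,
\begin{equation}\label{eq:subg}
\sum_j\mu_j\ip{y}{u_j-w}^2\le\frac1\lambda,\qquad\mu\{j:|\ip{y}{u_j-w}|>t\}\le2e^{-\lambda t^2/2}.
\end{equation}
Since $\|w\|\le1$, we have $\mu_j\le e^{2\lambda}/D=D^{-1/2}$. Assumption \ref{as:corr} now gives $\|w\|^2\le c_Z+D^{-1/2}$. Put $\kappa=(1-\sqrt{c_Z})/3$. For large $D$, $\|w\|\le1-2\kappa$.

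\textit{Step 2: choice of weights.} Let $e=w/\|w\|$, with $e=0$ if $w=0$. Apply Lemma \ref{le:weights} with
\[
Q=I_n-ee',\qquad\varepsilon=1-(1-\kappa)^2,\qquad M^5=e^{\lambda\varepsilon^3/1024}.
\]
Note that $\varepsilon$ depends only on $c_Z$. If $j\notin\cI$, then $|\ip{e}{u_j}|>1-\kappa$, and so $|\ip{e}{u_j-w}|>\kappa$. Thus $\mu\{j\notin\cI\}\le2e^{-\lambda\kappa^2/2}$. Together with \eqref{eq:small}, this gives
\begin{equation}\label{eq:tiny}
\sum_j\mu_j\E[\xi_ju_j'Ju_j]\le Ce^{-c\lambda}.
\end{equation}
For $i\in\cI$, the vector $y_i=Qu_i/s_i$ has norm one and is orthogonal to $w$. Hence $\varrho_{ij}=\ip{y_i}{y_j}=\ip{y_i}{u_j-w}/s_j$. By \eqref{eq:subg},
\begin{equation}\label{eq:rho}
\sum_{j\in\cI}\mu_j\varrho_{ij}^2\le\frac1{\varepsilon\lambda},\qquad
\mu\{j\in\cI:|\varrho_{ij}|>\varepsilon/16\}\le2e^{-\lambda\varepsilon^3/512}=2M^{-10}.
\end{equation}

\textit{Step 3: approximation of $w$.} Let $\widehat w=\sum_j\mu_j\xi_ju_j$. Then
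\[
\E\|\widehat w-w\|^2=\sum_{i,j\in\cI}\mu_i\mu_j\ip{u_i}{u_j}\Cov(\xi_i,\xi_j).
\]
Replace each covariance by $\varrho_{ij}\E[\beta_i\beta_j]$. By \eqref{eq:cov}, the error for one pair is at most $C\varrho_{ij}^2+CM^5\ind\{|\varrho_{ij}|>\varepsilon/16\}$. By \eqref{eq:rho}, the total error is at most $C/\lambda$.

Next insert $\ip{u_i}{u_j}=\ip{e}{u_i}\ip{e}{u_j}+s_is_j\varrho_{ij}$. The second summand contributes at most $C/\lambda$, again by \eqref{eq:rho}. The first contributes
\[
\E\Big\|\sum_{j\in\cI}\mu_j\frac{\ip{e}{u_j}\beta_j}{s_j}\,Q(u_j-w)\Big\|^2\le\frac1{\varepsilon\lambda}\sum_{j\in\cI}\mu_j\E\beta_j^2\le\frac C\lambda .
\]
Here we tested the vector against unit vectors and used the Cauchy--Schwarz inequality and \eqref{eq:subg}. Altogether, $\E\|\widehat w-w\|^2\le C/\lambda$.

\textit{Step 4: conclusion.} Since $\|J^{1/2}w\|\le1$, the triangle inequality gives $\|J^{1/2}w\|\le\|\widehat w-w\|+\min\{1,\|J^{1/2}\widehat w\|\}$. Therefore
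\[
w'\bar Jw\le2\E\|\widehat w-w\|^2+2\E\|J^{1/2}\widehat w\| .
\]
Since $\sum_j\mu_j\E\xi_j=1$, the Cauchy--Schwarz inequality and \eqref{eq:tiny} give
\[
\E\|J^{1/2}\widehat w\|\le\sum_j\mu_j\E\big[\xi_j\|J^{1/2}u_j\|\big]\le\Big(\sum_j\mu_j\E[\xi_ju_j'Ju_j]\Big)^{1/2}\le Ce^{-c\lambda}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\end{document}
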